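# When Is Local Sim-to-Real Optimality Global?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bi-level Reinforcement Learning, Sim-to-Real RL, Optimization Landscape, Value Equivalence, Parameter Tying

## Summary

Bi-level reinforcement learning (RL) adjusts a simulator by gradient ascent on the real-world return of the policy trained in it. We ask whether this ascent can stop at a bad simulator when the real world belongs to the simulator family. It can, and we characterize the parameterizations that rule this out for finite, entropy-regularized problems.

## Contribution(s)

1. We characterize the analytic simulator families for which every outer-level stationary point is sim-to-real optimal, in every environment.
   **Context:** Existing convergence analyses of bi-level RL target stationarity. Our criterion says when that is enough.
2. We characterize the affine families for which every outer-level local maximum is sim-to-real optimal.
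   **Context:** This class is strictly larger. Its members need not satisfy the openness condition used in the general theory of smooth parameterizations.
3. For affine families, we show that the performance loss at a stationary point is of fourth order in the model error, and that this order is attained.
   **Context:** Without stationarity, the loss can be of second order.

## Abstract

Bi-level RL tunes simulation parameters for the real-world performance of the in-sim policy, but promises only local sim-to-real optimality. We determine when local optimality is global, for finite entropy-regularized problems whose simulator family contains the real world. An analytic family has no spurious stationary point in any environment if and only if the Bellman backup of each value vector is either independent of the parameters or a submersion into one fixed space of directions. For affine families, we give a weaker linear-algebraic condition that is necessary and sufficient for the absence of spurious local maxima. Tabular models, linear MDPs and models tied by an abelian symmetry satisfy it. One slip probability shared by two independent transitions violates it, as does tying a gridworld model by all symmetries of the square. Finally, spurious stationary points of affine families lose only $O(\varepsilon^4)$ return at model error $\varepsilon$, and the exponent is sharp.

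## 1 Introduction

A simulator used for policy training is ultimately judged by the policy it produces. Anand et al. (2025b) turn this observation into a bi-level RL method. The inner level trains a policy in simulation, and the outer level differentiates the real-world return of that policy with respect to the simulation parameters. They point out that a few physically meaningful parameters may be easier to tune than a large policy. They also list two limitations: the optimality obtained is local, and the simulator class may not be expressive enough.

We remove the second limitation in order to study the first. Suppose that some parameter reproduces the real world exactly, as in all three of their examples, and that the inner problem is solved exactly. As a function of a tabular policy, the regularized return has no spurious stationary points. Any bad local optimum is then caused by the way the simulator is parameterized. *Which parameterizations guarantee that local sim-to-real optimality is global?*

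We answer this question with conditions on one-step Bellman backups. They do not involve the task, the discount factor or the temperature. When they fail, we construct an environment in which the outer level has a bad stationary point or local maximum at every temperature. The conditions show that economy of parameters has a price. If the parameters can change backups in more independent directions than there are parameters, then some environment has a spurious local maximum.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 states the main results, which Section 6 applies to common simulators. Sections 7 and 8 discuss their scope and conclude. Proofs are in the appendices.

## 2 Related Work

The closest works optimize a model through the policy it induces. Nikishin et al. (2022) differentiate the soft Bellman equation and identify value-equivalent models as global solutions. Anand et al. (2025a) characterize the models that yield an optimal policy, and Gros and Zanon (2020) show that changing the cost can compensate for wrong dynamics. These results describe global solutions. Algorithmic analyses instead concern convergence to stationarity (Anand et al., 2025b; Zeng et al., 2026; Saxena et al., 2026). We know of no earlier characterization of the families for which the two notions agree.

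*Global optimality of policy gradients* is known for tabular policies and for classes closed under policy improvement (Mei et al., 2020; Agarwal et al., 2021; Bhandari and Russo, 2024). We use the standard gradient and performance-difference identities of this literature. When only a linear reward is tuned, the absence of spurious optima is a form of the classical monotonicity of proper scores (Nau, 1985). Metelli et al. (2018) exhibit local optima in configurable MDPs, where the parameter changes the real environment itself.

*The effect of a parameterization on a landscape* is studied by Levin et al. (2024). For arbitrary objectives, they show that preserving stationary points requires a surjective differential, and preserving local optima requires an open map. Our first criterion is related to theirs, but its necessity must be shown with objectives that are returns of an MDP. Our second admits backups such as $\theta v$, for which $(\theta,v)\mapsto(\theta v,v)$ is not open at $v=0$. Its proof moves along value-equivalent models, in the sense of Grimm et al. (2020). In other settings, Xie and Smidt (2025) find bad minima caused by equivariance in neural networks, and Grand-Clément et al. (2024) classify the uncertainty sets of robust MDPs that admit dynamic programming.

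## 3 Preliminaries

### Simulator Families and Environments

A *simulator family* consists of finite sets $X$ of inputs and $Y$ of outcomes, rewards $g_\theta\in\mathbb R^X$, and stochastic matrices $p_\theta\in\mathbb R^{X\times Y}$, for $\theta\in\Theta$.

An *environment* places the family in a finite MDP, whose action sets may depend on the state:
$$R_\theta=R_0+Cg_\theta,\qquad P_\theta=P_0+Cp_\theta D. \tag{1}$$
Here $[P_0\;C]$ and $D$ are stochastic matrices. The entry $C(s,a;x)$ is the probability that the pair $(s,a)$ calls the simulator with input $x$, and $D$ turns the outcome into the next state. The environment also specifies a discount $\gamma\in(0,1)$, a temperature $\tau>0$, an initial distribution $\rho$ of full support, and the real world $(P,r)$.

The usual setting is a special case: $X$ is the set of state-action pairs, $Y$ is the set of states, $P_0=0$, and $C$ and $D$ are identities.

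**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is open and connected, $(g_\theta,p_\theta)$ is real analytic in $\theta$, and $(P,r)=(P_{\theta^\star},R_{\theta^\star})$ for some $\theta^\star\in\Theta$.

### In-sim and Outer-level Problems

Both levels use the same entropy bonus, as in the bi-level PPO objective of Anand et al. (2025b). The in-sim optimal policy is given by
$$Q_\theta=R_\theta+\gamma P_\theta V_\theta,\quad V_\theta(s)=\tau\log\sum_a e^{Q_\theta(s,a)/\tau},\quad \pi_\theta(a|s)=e^{(Q_\theta(s,a)-V_\theta(s))/\tau}. \tag{2}$$
The outer level maximizes
$$F(\theta)=\mathbb E_{\rho,\pi_\theta,P}\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\tau\log\pi_\theta(a_t|s_t)\big].$$

**Notation:** For the policy $\pi_\theta$ under discussion, $Q$ and $V$ are its real-world soft values, and $A=Q-\tau\log\pi_\theta-V$ is its real-world soft advantage. Its real discounted state occupancy is $\mu$, which has total mass $1/(1-\gamma)$. We write $(\Pi f)(s)=\sum_a\pi_\theta(a|s)f(s,a)$, so that $\Pi A=0$. The derivative in the parameter direction $\delta$ is $\partial_\delta$.

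## 4 Local and Global Sim-to-Real Optimality

A parameter is *sim-to-real optimal* if $\pi_\theta=\pi_{\theta^\star}$, or equivalently if it maximizes $F$. A stationary point of $F$ that is not optimal is *spurious*, and a spurious local maximum is a *trap*. We call a family

- **benign** if no environment has a spurious stationary point;
- **trap-free** if no environment has a trap.

Our criteria involve the *backup* $B_\theta v=g_\theta+p_\theta v$ of a vector $v\in\mathbb R^Y$ of outcome values. Define
$$T_\theta(v)=\{\partial_\delta B_\theta v:\delta\in\mathbb R^d\},\qquad \mathcal U=\operatorname{span}\{B_\theta v-B_{\theta'}v:\theta,\theta'\in\Theta,\ v\in\mathbb R^Y\}.$$
The space $T_\theta(v)$ consists of the changes of backup available at the current values. The space $\mathcal U$ is spanned by the changes available at any values. Clearly $T_\theta(v)\subseteq\mathcal U$.

## 5 Landscape of Bi-level RL

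### 5.1 Stationary Points

Two lemmas underlie the results. The first compares the outer gradient with a certificate of optimality. Put
$$v_\theta=\gamma DV_\theta,\qquad N_\theta=(I-\gamma P_\theta\Pi)^{-1},\qquad N=(I-\gamma P\Pi)^{-1},\qquad W=\gamma D\Pi NC,$$
$$c(s,a)=\tfrac1\tau\mu(s)\pi_\theta(a|s)A(s,a),\qquad \lambda_\theta=C^\top N_\theta^\top c,\qquad \bar\lambda=C^\top N^\top c.$$
Note that $\bar\lambda$ and $W$ depend on $\theta$ only through $\pi_\theta$.

**Lemma 1 (Outer gradient).** *The function $F$ is analytic, and*
$$\partial_\delta F(\theta)=\lambda_\theta\cdot(\partial_\delta B_\theta)v_\theta, \tag{3}$$
$$\lambda_\theta=\bar\lambda+W^\top(p_\theta-p_{\theta^\star})^\top\lambda_\theta, \tag{4}$$
$$\bar\lambda\cdot(B_{\theta^\star}-B_\theta)v_\theta=\mathcal E:=\frac1\tau\sum_{s,a}\mu(s)\pi_\theta(a|s)A(s,a)^2. \tag{5}$$
*Moreover, $\mathcal E=0$ if and only if $\theta$ is sim-to-real optimal.*

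The second lemma turns a missing backup direction into an environment.

**Lemma 2 (Construction of spurious points).** *Let $\theta_0,\theta^\star\in\Theta$, $v,z\in\mathbb R^Y$ and $\lambda\perp T_{\theta_0}(v)$. Put $\Psi(\theta,h)=(B_\theta-B_{\theta_0})(v+hz)$ for $h\in\mathbb R$. Suppose that*
$$\Psi(\theta^\star,0)\ne0\qquad\text{and}\qquad \lambda\cdot\Psi(\theta^\star,\cdot)\not\equiv0. \tag{6}$$
*Then, for every $\gamma$, there is an environment with real parameter $\theta^\star$ and $2|X|+|Y|+1$ states in which $\theta_0$ is a spurious stationary point at every temperature. The loss $F(\theta^\star)-F(\theta_0)$ has a positive limit as $\tau\to0$. If also*
$$\lambda\cdot\Psi(\theta,h)=O\big(\|\Psi(\theta,h)\|^2+h^2\big)\quad\text{near }(\theta_0,0), \tag{7}$$
*then $\theta_0$ can be made a trap at every temperature, and every sufficiently close parameter with a different policy is strictly worse.*

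**Theorem 1 (Benign families).**

*(a) A family is benign if and only if, for every $v\in\mathbb R^Y$, either $B_\theta v$ is independent of $\theta$, or $T_\theta(v)=\mathcal U$ for all $\theta\in\Theta$.*

*(b) If $\max_{\theta,v}\dim T_\theta(v)<\dim\mathcal U$, then for almost every $\theta^\star$ some environment has a trap. In particular, every trap-free family has $d\ge\dim\mathcal U$.*

The lemmas and the theorem are proved in Appendix A.

### 5.2 Local Maxima

A spurious stationary point may be only a saddle, so being benign is more than gradient ascent needs. We now characterize the trap-free families among *affine* ones. For these,
$$B_{\theta+\delta}v-B_\theta v=L_\delta v:=f_\delta+M_\delta v,$$
with $f_\delta$ and $M_\delta$ linear in $\delta$. The result also covers reparameterizations by submersions, such as softmax logits, since these preserve stationary points and local maxima. Write
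$$T(v)=\{L_\delta v:\delta\in\mathbb R^d\},\qquad K(v)=\{\delta:L_\delta v=0\}.$$
Moving $\theta$ along $K(v_\theta)$ leaves the solution of (2) unchanged.

**Theorem 2 (Trap-free families).** *For an affine family, the following are equivalent.*

*(i) The family is trap-free.*

*(ii) For all $v,v'\in\mathbb R^Y$,*
$$T(v')\subseteq T(v)+\{L_\delta v':\delta\in K(v)\}. \tag{8}$$

*(iii) In every environment, if $\theta$ is not sim-to-real optimal, then $\nabla F(\theta+\delta)\ne0$ for almost every sufficiently small $\delta\in K(v_\theta)$. When $K(v_\theta)=\{0\}$, this means $\nabla F(\theta)\neq0$.*

The proof is in Appendix B. Condition (8) says that whatever the parameters can do at $v'$ splits into two parts. One is already available at $v$, and the other comes from a parameter change that is invisible at $v$.

Statement (iii) gives a way out of spurious stationary points. A random value-equivalent perturbation restores a nonzero gradient with probability one. It leaves the policy unchanged, so it needs no retraining and keeps existing real-world data on-policy.

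### 5.3 Depth of Spurious Points

**Theorem 3 (Fourth-order loss).** *Let $\theta$ be a stationary point for an affine family. Put*
$$\varepsilon=\max\Big\{\|R_\theta-r\|_\infty,\ \max_{s,a}\|P_\theta(\cdot|s,a)-P(\cdot|s,a)\|_1\Big\},\qquad \bar V=1+\|V_\theta\|_\infty.$$
*If $2\bar V\varepsilon\le(1-\gamma)\tau$, then*
$$F(\theta^\star)-F(\theta)\le\frac{\bar V^2\,\varepsilon^4}{\tau(1-\gamma)^6\min_s\rho(s)}.$$
*The exponent is sharp. For fixed $\gamma$ and $\tau$, a one-parameter affine family has six-state environments, with bounded rewards and uniform $\rho$, containing traps with model error $\varepsilon\to0$ and loss of exact order $\varepsilon^4$.*

The proof is in Appendix C. Thus traps can lie arbitrarily close to the real world, but close ones are shallow.

## 6 Illustrative Examples

The following statements are proved in Appendix D.

**Untied dynamics.** Let $p_\theta=p_0+\sum_j b_jm_j^\top$. The features $b_j$ are known, and each $m_j$ ranges independently over a subspace $\mathcal W_j$ of zero-sum vectors. This covers tabular kernels with any known support pattern, and linear MDPs.

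**Corollary 1.** *These families are trap-free, also with additional independent linear reward parameters. If the reward is known and all $\mathcal W_j$ coincide, they are benign.*

The two properties differ. Take known rewards and two inputs with free laws on disjoint pairs of outcomes. This family is trap-free. It is not benign, as Theorem 1 shows with a vector $v$ that is constant on only one pair.

**Shared parameters.** A slip probability has the form $p_\theta=(1-\theta)p^0+\theta p^1$, with known reward. Let $u=\operatorname{rank}(p^1-p^0)\ge1$.

**Corollary 2.** *This family is trap-free if and only if $u=1$. The least number of parameters that must be added to make it trap-free is $u-1$, and linear reward parameters achieve this.*

Sharing across tasks has the same effect. Duplicate $X$ and $Y$ by a task label that the dynamics preserve, and use the same $p_\theta$ in both copies.

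**Corollary 3.** *No nonconstant affine family with known reward is trap-free after this duplication.*

**Symmetric dynamics.** Let a finite group $G$ act on $X$ and $Y$. Consider all strictly positive kernels with $p(gy|gx)=p(y|x)$, with known reward. The environment need not share the symmetry.

**Corollary 4.** *This family is trap-free if and only if $\dim\mathcal R=\dim\operatorname{End}_G(\mathcal R)$ for every real irreducible representation $\mathcal R$ that occurs in both $\mathbb R^X$ and the zero-sum subspace of $\mathbb R^Y$.*

Every abelian group qualifies. The full symmetry group of a square gridworld does not, because the centered coordinate functions span a representation of dimension two whose only endomorphisms are real scalars. Hence tying by the four rotations is trap-free, while adding the reflections is not.

**Smallest benign families.** For known reward, let $u=\dim\mathcal U$, and let $k$ be the codimension of $\{v:p_\theta v\text{ is independent of }\theta\}$. A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. Such maps correspond to transitive spaces of matrices (Davidson et al., 2008).

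**Corollary 5.** *A benign family with known reward and given $d,u,k\ge1$ exists if and only if there is a nonsingular bilinear map $\mathbb R^u\times\mathbb R^k\to\mathbb R^d$. In particular, $d=u+k-1$ is always possible, whereas $d=u=k$ is possible exactly for $d\in\{1,2,4,8\}$.*

## 7 Discussions

The results qualify the case for tuning a few physical parameters. Such parameters tend to act on many transitions, which makes $\dim\mathcal U$ larger than $d$. By Theorem 1(b), no guarantee of global optimality can then hold across environments.

They also support two other suggestions of Anand et al. (2025b). The first is to tune rewards together with dynamics. Adding linear reward parameters that span $\mathcal U$ gives $T_\theta(v)=\mathcal U$ everywhere, and so makes any family benign. This helps even when the true reward is known. The second is to search locally around a fitted model. For affine families, Theorem 3 shows that a nearby stationary point has fourth-order loss even if it is a trap.

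### Limitations

We assume finite spaces, a family containing the real world, and an unrestricted in-sim policy. Continuous dynamics and restricted policy classes are not covered. The results concern points of the open set $\Theta$, and do not exclude iterates that drift to its boundary or to infinity.

A family that fails our criteria has a bad environment, but may behave well in a particular one. For nonlinear families, the characterization of benignity is exact, whereas for trap-freeness we have only the sufficient and the necessary condition of Theorem 1.

## 8 Conclusions

Containing the real world does not make a simulator family safe for bi-level RL. We characterized the analytic families without spurious stationary points and the affine families without spurious local maxima, in terms of one-step backups. For affine families we also found the exact order of the loss at spurious points. Extending the classification to restricted policy classes remains open.

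## A Proof of Lemma 1, Lemma 2, and Theorem 1

### A.1 Proof of Lemma 1: Outer Gradient

The Jacobian of (2) with respect to $Q_\theta$ is the invertible matrix $I-\gamma P_\theta\Pi$. By the implicit function theorem, $Q_\theta$ and $F$ are analytic, and
$$\partial_\delta Q_\theta=N_\theta C(\partial_\delta B_\theta)v_\theta. \tag{9}$$
The regularized policy gradient formula is $\partial_\delta F=\sum_{s,a}\mu\,(\partial_\delta\pi_\theta)A$. We have $\partial_\delta\pi_\theta=\pi_\theta(\partial_\delta Q_\theta-\partial_\delta V_\theta)/\tau$ and $\Pi A=0$. Hence $\partial_\delta F=c\cdot\partial_\delta Q_\theta$, which gives (3).

Next, the resolvent identity reads
$$N_\theta=N+\gamma N_\theta(P_\theta-P)\Pi N. \tag{10}$$
Substitute $P_\theta-P=C(p_\theta-p_{\theta^\star})D$, and multiply by $c^\top$ on the left and by $C$ on the right. This gives (4).

Finally, let $e=Q_\theta-Q$. Then $\Pi e=V_\theta-V$, so subtracting the two Bellman equations gives
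$$e=NC(B_\theta-B_{\theta^\star})v_\theta. \tag{11}$$
Since $\tau\log\pi_\theta=Q_\theta-V_\theta$, we have $A(s,a)=(\Pi e)(s)-e(s,a)$. Using $\Pi A=0$ again, we get $c\cdot e=-\mathcal E$, which is (5).

As $\mu$ and $\pi_\theta$ are positive, $\mathcal E=0$ means $A=0$. This says exactly that $(Q,V,\pi_\theta)$ solves (2) for the real world. ∎

### A.2 Proof of Lemma 2: Construction of Spurious Points

Adding a constant vector to $z$ does not change $\Psi$, so assume $z>0$. Choose $x_0$ with $\Psi(\theta^\star,0)(x_0)\ne0$. Put $q_0=B_{\theta_0}v$, and let $\eta>0$ be small.

**States without decisions.** Take one state for each $x\in X$, one for each $y\in Y$, and an absorbing state $\bot$ with zero reward. Each has a single action.

- State $x$ calls the simulator with input $x$, receives $g_\theta(x)$, and moves to the state of the outcome.
- State $y$ pays $[v(y)-\eta z(y)q_0(x_0)]/\gamma$. It moves to $x_0$ with probability $\eta z(y)/\gamma^2$, and otherwise to $\bot$.

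The values $q_\theta\in\mathbb R^X$ of the input states do not depend on $\tau$. They satisfy
$$q_\theta=B_\theta(v+h_\theta z),\qquad h_\theta=\eta\,(q_\theta-q_0)(x_0).$$
Define $\xi_\theta=q_\theta-q_0-h_\theta p_{\theta_0}z$. This is a fixed affine function of $q_\theta$, and substitution gives
$$\xi_\theta=\Psi(\theta,h_\theta),\qquad h_\theta=\frac{\eta\,\Psi(\theta,0)(x_0)}{1-\eta(p_\theta z)(x_0)}=\frac{\eta\,\xi_\theta(x_0)}{1-\eta(p_{\theta_0}z)(x_0)}. \tag{12}$$

Since $\Psi(\theta_0,\cdot)\equiv0$, we have $h_{\theta_0}=0$ and $\xi_{\theta_0}=0$. For the same reason, the derivatives of $\xi_\theta$ at $\theta_0$ lie in $T_{\theta_0}(v)$. Hence $\lambda\cdot\xi_\theta$ is stationary at $\theta_0$.

By (12), $h_{\theta^\star}$ is nonzero and tends to $0$ with $\eta$. By (6), the affine function $\lambda\cdot\Psi(\theta^\star,\cdot)$ has at most one root. We can therefore fix $\eta$ so that $\lambda\cdot\xi_{\theta^\star}\ne0$.

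**States with decisions.** A *probe* is a state with two actions and no incoming transitions. Any function $\Delta(\theta)=b+\ell\cdot q_\theta$ with $\|\ell\|_1\le\gamma$ is the difference of the two action values at a probe. To realize it, let the first action pay $b$ and move to $x$ with probability $\ell(x)^+/\gamma$. Let the second pay $0$ and move to $x$ with probability $\ell(x)^-/\gamma$. The remaining mass goes to $\bot$.

Let $\sigma$ be the logistic function and $\Delta^\star=\Delta(\theta^\star)$. No decision follows a probe, so the real loss of $\pi_\theta$ started there is
$$\kappa(\Delta,\Delta^\star)=\tau\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(\Delta/\tau))\,\|\,\mathrm{Ber}(\sigma(\Delta^\star/\tau))\big),\qquad \partial_\Delta\kappa=\frac{\Delta-\Delta^\star}{\tau}\,\sigma'(\Delta/\tau). \tag{13}$$

Rescale $\lambda$ so that $\lambda\cdot\xi_{\theta^\star}=-2a<0$. Choose a basis $\ell_1,\dots,\ell_{|X|-1}$ of $\xi_{\theta^\star}^\perp$. Take all these vectors short enough that the following functions are realized by probes:
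$$\Delta_0=a+\lambda\cdot\xi_\theta,\qquad \Delta_j=\ell_j\cdot\xi_\theta\quad(j\ge1).$$
Give probe $0$ initial mass $\rho_0$, every other probe mass $\rho_1$, and the remaining states any positive masses. Then
$$F(\theta^\star)-F(\theta)=\rho_0\,\kappa(\Delta_0,-a)+\rho_1\sum_{j\ge1}\kappa(\Delta_j,0).$$
At $\theta_0$, the function $\Delta_0$ is stationary and each term of the sum is at its minimum. So $\theta_0$ is stationary. Its loss is $\rho_0\kappa(a,-a)=\rho_0a\tanh(a/2\tau)>0$, which tends to $\rho_0a$ as $\tau\to0$.

**Local maximality.** Assume (7), and put $S=\sum_{j\ge1}\Delta_j^2$. The vectors $\lambda,\ell_1,\dots,\ell_{|X|-1}$ form a basis. By (7) and (12), there is thus a constant $c_1>0$, independent of $\tau$ and $\rho$, such that near $\theta_0$
$$|\lambda\cdot\xi_\theta|\le c_1\big((\lambda\cdot\xi_\theta)^2+S\big).$$
On a smaller neighborhood this gives $|\lambda\cdot\xi_\theta|\le2c_1S$.

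Recall that $\sigma'\le\sigma'(0)=1/4$. For each $\tau$, (13) gives, sufficiently close to $\theta_0$,
$$\kappa(\Delta_0,-a)-\kappa(a,-a)\ge-\frac a\tau|\lambda\cdot\xi_\theta|,\qquad \kappa(\Delta_j,0)\ge\frac{\Delta_j^2}{10\tau}.$$
Choosing $\rho_0=\rho_1/(40ac_1)$ yields $F(\theta_0)-F(\theta)\ge\rho_1S/(20\tau)\geq 0$. If $S=0$, then also $\lambda\cdot\xi_\theta=0$, so the policy is unchanged. ∎

### A.3 Proof of Theorem 1

**Sufficiency in (a).** Let $\theta$ be stationary, and put $w=(B_{\theta^\star}-B_\theta)v_\theta\in\mathcal U$. If the backup of the vector $v_\theta$ is independent of the parameter, then $w=0$.

Otherwise $T_\theta(v_\theta)=\mathcal U$, so (3) gives $\lambda_\theta\perp\mathcal U$. The range of $p_\theta-p_{\theta^\star}$ lies in $\mathcal U$, so (4) gives $\bar\lambda=\lambda_\theta$. In both cases $\bar\lambda\cdot w=0$, and $\theta$ is optimal by (5).

**Necessity in (a).** Suppose that $B_\theta v$ is nonconstant in $\theta$ and that $T_{\theta_0}(v)\ne\mathcal U$. Choose $\lambda$ orthogonal to $T_{\theta_0}(v)$ but not to $\mathcal U$.

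The vectors $(B_\theta-B_{\theta_0})(v+z)$ span $\mathcal U$. So for some $z$, the function $\lambda\cdot\Psi(\cdot,1)$ is not identically zero. The function $\Psi(\cdot,0)$ is not identically zero either. Both are analytic on the connected set $\Theta$, so (6) holds for almost every $\theta^\star$. Lemma 2 gives a spurious stationary point.

**Part (b).** Choose $(\theta_0,v)$ to maximize $j=\dim T_{\theta_0}(v)$. Since $\mathcal U\neq\{0\}$, we have $j\ge1$, so $B_\theta v$ is nonconstant. Choose $\lambda$, $z$ and $\theta^\star$ as in the previous paragraph.

The differential of $(\theta,h)\mapsto(\Psi(\theta,h),h)$ has rank $1+\dim T_\theta(v+hz)$. By maximality, this equals $1+j$ near $(\theta_0,0)$. By the constant rank theorem, a neighborhood of $(\theta_0,0)$ is mapped into a smooth submanifold through the origin, with tangent space $T_{\theta_0}(v)\times\mathbb R$ there.

The linear function defined by $(\lambda,0)$ vanishes on that tangent space, so it vanishes to second order on the submanifold. This is (7), and Lemma 2 gives a trap. ∎

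## B Proof of Theorem 2

For $\lambda\in\mathbb R^X$, put $H(\lambda)=\{M_\delta^\top\lambda:\delta\in\mathbb R^d\}$. If $\lambda\perp T(v)$, then $\lambda\cdot L_\delta(v+z)=z\cdot M_\delta^\top\lambda$. Taking orthogonal complements therefore shows that (ii) is equivalent to
$$H(\lambda)=\{M_\delta^\top\lambda:\delta\in K(v)\}\qquad\text{for all }v\text{ and all }\lambda\perp T(v). \tag{14}$$

**Lemma 3 (Rigidity).** *Assume (14). If $\lambda(t)$ is a smooth curve in $T(v)^\perp$ along which $\dim H(\lambda(t))$ is constant, then $H(\lambda(t))$ is constant.*

*Proof.* Let $z(t)$ be a smooth curve with $z(t)\perp H(\lambda(t))$. Then $\lambda\cdot L_\delta(v+z)=0$ for all $\delta$ and $t$, that is, $\lambda\perp T(v+z)$. Differentiating gives
$$\dot\lambda\cdot L_\delta(v+z)+\dot z\cdot M_\delta^\top\lambda=0.$$
At a fixed $t$, it follows that $\dot z\cdot M_\delta^\top\lambda=0$ for all $\delta\in K(v+z)$. Applying (14) at $v+z$ gives $\dot z\perp H(\lambda)$.

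Because the dimension is constant, $H(\lambda(t))^\perp$ locally has a smooth basis matrix $Z(t)$. We have shown that $\dot Z=Z\Gamma(t)$ for a continuous matrix $\Gamma$. By uniqueness for linear differential equations, a vector that annihilates $Z$ at one time annihilates it at all times. ∎

**(ii) implies (iii).** Fix $\theta_0$, and let $v=v_{\theta_0}$. Let $\Omega\subset\Theta$ be a ball around $\theta_0$ in the affine space $\theta_0+K(v)$. Suppose that $\nabla F$ vanishes on a subset of $\Omega$ of positive measure. By analyticity, it then vanishes on all of $\Omega$. We show that $\theta_0$ is optimal.

The solution of (2) is constant on $\Omega$, and hence so are $v_\theta$, $\bar\lambda$ and $W$. By (3), $\lambda_\theta\perp T(v)$ throughout $\Omega$. The dimension of $H(\lambda_\theta)$ is maximal on a nonempty open subset of $\Omega$. On a ball $\Omega'$ in that subset, Lemma 3 shows that $H(\lambda_\theta)$ is a fixed space $H$. Equation (4) now reads
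$$\lambda_\theta=\bar\lambda+W^\top M_{\theta-\theta^\star}^\top\lambda_\theta\in\bar\lambda+W^\top H\qquad(\theta\in\Omega'). \tag{15}$$

Fix $\theta\in\Omega'$ and let $\mathcal J=\{\partial_\delta\lambda_\theta:\delta\in K(v)\}$. This space lies in $W^\top H$ by (15), and it also lies in $T(v)^\perp$. Differentiating (15) gives
$$\big(I-W^\top M_{\theta-\theta^\star}^\top\big)\,\partial_\delta\lambda_\theta=W^\top M_\delta^\top\lambda_\theta\qquad(\delta\in K(v)).$$
By (14), the right side ranges over all of $W^\top H$. So $\dim\mathcal J\ge\dim W^\top H$, and therefore $W^\top H=\mathcal J\subseteq T(v)^\perp$.

Now (15) gives $\bar\lambda\perp T(v)$. Since $(B_{\theta^\star}-B_{\theta_0})v\in T(v)$, equation (5) shows that $\theta_0$ is optimal.

**(iii) implies (i).** Let $\theta_0$ be a local maximum. The function $F$ is constant on $(\theta_0+K(v_{\theta_0}))\cap\Theta$. So all nearby points of this set are local maxima too, and hence stationary. By (iii), $\theta_0$ is optimal.

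**(i) implies (ii).** Suppose that (14) fails. Then there are $v$, $z$ and $\lambda\perp T(v)$ such that the linear form $\delta\mapsto\lambda\cdot M_\delta z$ is nonzero but vanishes on $K(v)$. It therefore equals $\nu\cdot L_\delta v$ for some vector $\nu$.

Fix any $\theta_0\in\Theta$ and write $\delta=\theta-\theta_0$. Then $\Psi(\theta,h)=L_\delta v+hM_\delta z$, and
$$\lambda\cdot\Psi=h\,\nu\cdot L_\delta v=h\,\nu\cdot\Psi-h^2\,\nu\cdot M_\delta z.$$
This proves (7). Any $\theta^\star\in\Theta$ with $\nu\cdot L_{\theta^\star-\theta_0}v\ne0$ satisfies (6), so Lemma 2 gives a trap. ∎

## C Proof of Theorem 3

**Upper bound.** Write $\beta=1/(1-\gamma)$ and $b=C(B_\theta-B_{\theta^\star})v_\theta$. Then $\|b\|_\infty\le\bar V\varepsilon$. By (11), $e=Nb$ has norm at most $\beta\bar V\varepsilon$, so $\|A\|_\infty\le2\|e\|_\infty\le\tau$.

Since the family is affine, (9) and (10) give
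$$\partial_{\theta-\theta^\star}Q_\theta=N_\theta b=e+\zeta,\qquad \zeta=\gamma N_\theta(P_\theta-P)\Pi e,\qquad \|\zeta\|_\infty\le\beta^2\bar V\varepsilon^2.$$
Stationarity gives $0=c\cdot(e+\zeta)=-\mathcal E+c\cdot\zeta$. By Cauchy–Schwarz, $c\cdot\zeta\le(\mathcal E\beta/\tau)^{1/2}\|\zeta\|_\infty$. Hence $\mathcal E\le\beta^5\bar V^2\varepsilon^4/\tau$.

Let $\mu^\star$ be the real occupancy of $\pi^\star=\pi_{\theta^\star}$. The soft performance-difference identity and the Gibbs variational formula give
$$F(\theta^\star)-F(\theta)=\sum_s\mu^\star(s)\Big[\sum_a\pi^\star A-\tau\,\mathrm{KL}(\pi^\star\|\pi_\theta)\Big]\le\sum_s\mu^\star(s)\,\tau\log\sum_a\pi_\theta e^{A/\tau}.$$
Now use $e^t\le1+t+t^2$ for $|t|\le1$, together with $\Pi A=0$. The right side is then at most $\mathcal E\max_s\mu^\star(s)/\mu(s)\le\mathcal E\beta/\min_s\rho(s)$, which proves the bound.

**Sharpness.** Take an absorbing state $\bot$, a goal state that pays $1$ and moves to $\bot$, and states $s_1$ and $s_2$. All have a single action. With probability $\theta\in(0,1)$, state $s_2$ moves to $s_1$ and state $s_1$ moves to the goal. Otherwise they move to $\bot$. Their values are $V_\theta(s_1)=\gamma\theta$ and $V_\theta(s_2)=\gamma^2\theta^2$.

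Let $\theta^\star=1/2$, $\theta_0=1/2+t$ with $0<t<1/2$, and $\alpha=\gamma^3/3$. As in Appendix A.2, add two probes with
$$\Delta_0=\tfrac\alpha2\big(t^2-(\theta-\theta_0)^2\big),\qquad \Delta_1=\alpha(\theta-\theta^\star)(\theta-\theta_0).$$
Both vanish at $\theta^\star$. With uniform $\rho$, the loss is $\frac16[\kappa(\Delta_0,0)+\kappa(\Delta_1,0)]$.

By (13), its derivative vanishes at $\theta_0$, and its second derivative there is at least
$$\frac16\Big(\frac{\alpha^2t^2}{4\tau}-\frac{\alpha^2t^2}{8\tau}\Big)>0.$$
So $\theta_0$ is a trap, with $\varepsilon=2t$. Its loss is $\frac16\kappa(\alpha t^2/2,0)\sim\alpha^2t^4/(192\tau)$ as $t\to0$. ∎

## D Details on Illustrative Examples

**Corollary 1.** We check (14). Let $\lambda\perp T(v)$. For each $j$, either $\lambda\cdot b_j=0$ or $\mathcal W_j\perp v$. Given $\delta$, set to zero its reward components and all its components with $\lambda\cdot b_j=0$. The result lies in $K(v)$ and has the same $M_\delta^\top\lambda$.

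If the reward is known and all $\mathcal W_j$ coincide, then $T(v)$ is either $\{0\}$ or $\operatorname{span}\{b_j\}=\mathcal U$. Theorem 1(a) applies. ∎

**Corollary 2.** Here $\dim\mathcal U=u$, and enlarging the family cannot shrink $\mathcal U$. By Theorem 1(b), a trap-free enlargement has at least $u$ parameters.

Conversely, add $u-1$ reward parameters that span a hyperplane $\mathcal G$ of $\mathcal U$. Let $\lambda\perp T(v)$ in the enlarged family. If $\lambda\perp\mathcal U$, then $H(\lambda)=\{0\}$. Otherwise $T(v)=\mathcal G$, so a change of reward parameters moves any $\delta$ into $K(v)$ without altering $M_\delta$. In both cases (14) holds. ∎

**Corollary 3.** Choose $v_1$ with $T(v_1)\ne\{0\}$ in the original family. In the duplicated family, take $v=(v_1,0)$ and $v'=(0,v_1)$. Then $L_\delta v'=0$ for all $\delta\in K(v)$. But $T(v')=\{0\}\times T(v_1)$ is not contained in $T(v)=T(v_1)\times\{0\}$, so (8) fails. ∎

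**Corollary 4.** The matrices $M_\delta$ are exactly the equivariant maps that vanish on constants, so we may assume that $v$ and $v'$ have zero sum. These maps split into independent blocks, one for each common irreducible $\mathcal R$. By Schur's lemma, $\operatorname{End}_G(\mathcal R)$ is a division algebra. The dimension condition therefore says that $\operatorname{End}_G(\mathcal R)v=\mathcal R$ for every nonzero $v\in\mathcal R$.

Suppose that the condition holds. If $v$ has a nonzero $\mathcal R$-isotypic component, some equivariant map to $\mathcal R$ is nonzero at $v$. Composing it with endomorphisms and embeddings shows that $T(v)$ contains the whole $\mathcal R$-isotypic component of $\mathbb R^X$. If that component of $v$ is zero, the whole block lies in $K(v)$. Summing over the blocks gives (8).

Suppose that the condition fails for $\mathcal R$. In one copy of $\mathcal R$, choose $v\ne0$ and $v'\notin\operatorname{End}_G(\mathcal R)v$. An equivariant map that kills $v$ kills this copy, so (8) would give $T(v')\subseteq T(v)$. For an equivariant embedding $\iota:\mathcal R\to\mathbb R^X$, we would then have $\iota v'=M_\delta v$ for some $\delta$. Applying an equivariant left inverse of $\iota$ gives $v'\in\operatorname{End}_G(\mathcal R)v$, a contradiction. ∎

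**Corollary 5.** Let $\mathcal N=\{v:p_\theta v\text{ is independent of }\theta\}$. For a benign family and any fixed $\theta$, Theorem 1(a) shows that $(\lambda,v)\mapsto\nabla_\theta(\lambda\cdot p_\theta v)$ is nonsingular on $\mathcal U\times(\mathbb R^Y/\mathcal N)$.

Conversely, write a nonsingular map as $(\lambda^\top M_iv)_{i\le d}$ with $M_i\in\mathbb R^{u\times k}$. Append a column to each $M_i$ so that its rows sum to zero. Let $p_\theta$ be the uniform kernel plus $\sum_i\theta_iM_i$, for small $\theta$. Then $T(v)=\mathbb R^u$ for every nonconstant $v$, so the family is benign and has the prescribed $u$ and $k$.

Multiplication of polynomials gives a nonsingular map with $d=u+k-1$. A nonsingular bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ exists exactly for $d\in\{1,2,4,8\}$ (Bott and Milnor, 1958; Kervaire, 1958). ∎
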